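\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\KL}{KL}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand*{\tbar}{\bar{t}}
\newcommand*{\fbar}{\bar{f}}
\newcommand*{\Bbar}{\bar{B}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\Ot}{\widetilde{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Logit Traffic Assignment over All Simple Paths: Polynomial-Time Approximation up to the Critical Temperature and Hardness Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

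\begin{abstract}
We study logit traffic assignment in which a driver may take any simple path of a directed network. The standard polynomial loading methods either discard some of these paths or admit routes with cycles. We prove that neither is necessary when the temperature $\gamma$ is at most the critical value $\gamma_c$ at which the sum over all walks starts to diverge. In this range a randomized Bellman--Ford algorithm finds the link flows, up to $\eps$ times the demand, in time polynomial in the network size and $1/\eps$. The threshold is sharp in the worst case: for every fixed $\eta>0$, the problem is NP-hard on networks with $m$ links and $\gamma\le(1+m^{\eta-1})\gamma_c$. For subnetworks of the square lattice with unit travel times, the problem is polynomial for every fixed $\gamma<1/\ln\kappa$ and NP-hard for every fixed $\gamma>1/\ln\kappa$, where $\kappa$ is the connective constant. In both tractable ranges we also approximate the stochastic equilibria of the Beckmann and stable dynamics models. This takes time polynomial in the network size, $1/\eps$, and $R/\gamma$, where $R$ bounds the distance from the free flow times to the equilibrium times.
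\end{abstract}

\section{Introduction}

Equilibria in the Beckmann model \citep{beckmann} and in the stable dynamics model \citep{ndp} can be found by applying gradient methods to a dual problem, whose variables are the link travel times $t$. \citet{kg} analyze several such methods. Their dual objective is non-smooth, and a subgradient is obtained by Dijkstra's algorithm. They end by pointing to stochastic equilibria \citep{fisk,baimurzina}, in which a driver takes a route $p$ with probability proportional to
\begin{equation}\label{eq:gibbs}
  a(p)=\exp\Bigl(-\frac1\gamma\sum_{e\in p}t_e\Bigr).
\end{equation}
We call $\gamma>0$ the temperature. The dual objective is now smooth and far fewer iterations are needed, but its gradient is harder to compute.

This gradient is, up to sign, the vector of link flows generated by~\eqref{eq:gibbs}, and computing it is called logit loading. If the routes are the simple paths, as in the deterministic models, then exact evaluation of the normalizing sum is \#P-hard \citep{valiant}. The standard methods therefore change the set of routes; see \citet[Section~8.3.4]{boyles}. \citet{dial} keeps only the paths of an acyclic subnetwork. \citet{bell}, \citet{akamatsu}, and \citet{baillon} admit all walks, which reduces loading to linear algebra as long as the sum over walks converges. \citet{baimurzina} admit all walks with a bounded number of links.

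A small example shows that cycles matter even when each of them is unlikely. Take two parallel routes with equal travel times. Attach a two-way dead-end street to each of 30 intersections of the upper route, and let a trip to the end of such a street and back have weight $0.1$. Over simple paths the demand splits evenly. Over walks the weight of the upper route is multiplied by $0.9^{-30}\approx 23.6$, and this route attracts 96\% of the drivers. Rejecting the walks with cycles is too slow in general: with $k$ dead ends on each route, a walk is simple with probability $0.9^k$.

Simple paths can also be sampled directly, by the Metropolis--Hastings algorithm \citep{flotterod} or by importance sampling \citep{roberts}, but no polynomial error bounds are known to us for these methods. \citet{randall} gave a self-testing algorithm for self-avoiding walks of a given length, with a free endpoint, in the full lattice $\Z^d$. It is polynomial under a standard conjecture. On the negative side, sampling simple cycles of a digraph is NP-hard \citep{jvv}, and exact counting of self-avoiding walks in subgraphs of $\Z^2$ is \#P-complete \citep{lot}. We know of no earlier polynomial approximation scheme for logit loading over the simple paths of a general network, even in the range where the sum over walks converges.

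In this work, we give such a scheme and determine how far in temperature it can go. Its cost is governed by one quantity $B$, the total weight of the round trips from a node that consist of two simple paths. For a network with $n$ nodes and $m$ links, our \textbf{main contributions} are as follows.
\begin{itemize}
\item We give a randomized algorithm that finds the logit link flows over all simple paths, up to $\eps$ times the demand, in $\Ot(n^2mB/\eps^2)$ arithmetic operations per origin. It needs an upper bound on $B$, which can be computed once in $\Ot(n^4mB)$ operations.
\item We show that $B\le n$ for all $\gamma\le\gamma_c$, where $\gamma_c$ is the temperature at which the sum over walks starts to diverge. For every fixed $\eta>0$, the problem is NP-hard already for $\gamma\le(1+m^{\eta-1})\gamma_c$.
\item For subnetworks of the square lattice with unit times, we prove that the computational threshold is the critical point $\gamma=1/\ln\kappa$ of the self-avoiding walk. The problem is polynomial at every fixed lower temperature and NP-hard at every fixed higher one.
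\item We approximate the stochastic equilibria of both traffic models in time polynomial in $m$, $B$, $1/\eps$, and $R/\gamma$, given a bound $R$ on the distance from the free flow times to the equilibrium times.
\end{itemize}

The algorithm is a population method in the tradition of \citet{aldous}, \citet{grassberger}, and \citet{delmoral}. As in \citet{arenas}, it keeps a separate sample for every state of a dynamic program. The quantity $B$ is the bubble diagram of the theory of self-avoiding walks, and Lemma~\ref{lem:cut} is the usual loop-cutting argument of that theory \citep{madras}. Our new step is to show that this inequality controls the error of a population method with one population per node, although the sampled paths are strongly dependent.

Section~\ref{sec:problem} defines the loading problem and the equilibria. Section~\ref{sec:methods} describes the algorithms and their complexity, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:conclusion} lists what remains open. The proofs are collected in the Appendix.

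\section{Problem statement}\label{sec:problem}

A network is a directed graph $G=(V,E)$ with $n\ge2$ nodes and $m\ge n-1$ links. Parallel links are allowed, and a path is a sequence of links. A path is simple if it visits no node twice. A link $e$ has a free flow time $\tbar_e>0$ and a capacity $\fbar_e>0$.

Each origin-destination pair $w=(s,v)\in OD$ has a demand $d_w>0$ and a non-empty set $P_w$ of simple paths from $s$ to $v$. We write $O$ for the set of origins and $d=\sum_w d_w$ for the total demand. The set of path flows is
\[
X=\Bigl\{x\ge0:\ \sum_{p\in P_w}x_p=d_w,\ w\in OD\Bigr\},
\]
and $\Theta x$ is the vector of link flows induced by $x\in X$. A simple path between two given nodes is determined by its set of links, so there are at most $2^m$ such paths.

\textbf{Logit loading.} For times $t\ge\tbar$ put $a_e=e^{-t_e/\gamma}$, so that $a(p)=\prod_{e\in p}a_e$. Let
\[
Z(u,v)=\sum_{p\text{ simple, from $u$ to $v$}}a(p).
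\]
In particular, $Z(u,u)=1$. For $w=(s,v)$ we write $Z_w(t)=Z(s,v)$ and define
\[
\pi_w^t(p)=\frac{a(p)}{Z_w(t)}\quad(p\in P_w),\qquad
f^w_e(t)=d_w\sum_{p\in P_w:\,e\in p}\pi_w^t(p),\qquad f(t)=\sum_w f^w(t).
\]
We seek $Z_w(t)$ up to a relative error $\eps$ and $f^w_e(t)$ up to an additive error $\eps d_w$. A relative error for every link flow cannot be expected at any temperature. Indeed, deciding whether $f^w_e>0$ is the problem of two disjoint directed paths, which is NP-complete \citep{fhw}.

\textbf{Stochastic equilibria.} In the Beckmann model we use the BPR costs $\tau_e(f_e)=\tbar_e\bigl(1+0.15(f_e/\fbar_e)^4\bigr)$. In the stable dynamics model, $\tau_e(f_e)=\{\tbar_e\}$ for $f_e<\fbar_e$ and $\tau_e(\fbar_e)=[\tbar_e,\infty)$, while larger flows are forbidden. The times $t^*$ and the flows $f^*=f(t^*)$ form a stochastic equilibrium if $t^*_e\in\tau_e(f^*_e)$ for all $e$. This is the optimality condition of the convex problem \citep{baimurzina}
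\begin{equation}\label{eq:dual}
Q(t)=\underbrace{\gamma\sum_w d_w\ln Z_w(t)}_{\Phi(t)}+h(t)\longrightarrow\min_{t\ge\tbar},
\end{equation}
where, in the stable dynamics model and in the Beckmann model respectively,
\[
h(t)=\langle\fbar,t-\tbar\rangle
\qquad\text{and}\qquad
h(t)=\frac45\sum_e\fbar_e(t_e-\tbar_e)\Bigl(\frac{t_e-\tbar_e}{0.15\,\tbar_e}\Bigr)^{1/4}.
\]
We have $\nabla\Phi(t)=-f(t)$. The Hessian of $\Phi$ is $\gamma^{-1}\sum_w d_w C_w$, where $C_w$ is the covariance matrix of the incidence vector of a path drawn from $\pi_w^t$. A simple path has fewer than $n$ links, so $\nabla\Phi$ is Lipschitz continuous with the constant $L=nd/\gamma$.

\textbf{Critical temperature and bubble.} Let $A(t)$ be the $n\times n$ matrix whose entry $(u,v)$ is the sum of $a_e$ over the links from $u$ to $v$, and let $\rho$ denote the spectral radius. The sum over all walks, $I+A+A^2+\dots$, converges if and only if $\rho(A)<1$. The radius $\rho(A(\tbar))$ is continuous and non-decreasing in $\gamma$. We define the \emph{critical temperature} and the \emph{bubble} by
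\[
\gamma_c=\sup\{\gamma>0:\rho(A(\tbar))\le1\}\in(0,\infty],\qquad
B(t)=\max_{y\in V}\sum_{u\in V}Z(y,u)Z(u,y),
\]
and put $B=B(\tbar)$. The two paths in a round trip may intersect each other. Clearly $1\le B(t)\le B$ for all $t\ge\tbar$, so congestion can only decrease the bubble.

\textbf{Manhattan networks.} In a Manhattan network the nodes are points of $\Z^2$, and links join neighboring points, with at most one link in each direction. Any nodes and links may be missing. The network is two-way if the reverse of every link is present. Let $c_k$ be the number of self-avoiding walks with $k$ steps from the origin of $\Z^2$. The limit $\kappa=\lim_k c_k^{1/k}\approx2.638$ exists and is called the connective constant \citep{madras}.

\section{Numerical methods}\label{sec:methods}

We count arithmetic operations, including radicals, exponentials, and draws of uniform random numbers. The notation $\Ot$ hides factors that are polylogarithmic in the parameters of a bound and in the inverse failure probability $1/\delta$.

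\subsection{Bounds on the bubble}

Joining two simple paths need not give a simple path. The first lemma bounds the resulting overcount.

\begin{lemma}\label{lem:cut}
For all nodes $s$ and $v$,
\[
\sum_{u\in V}Z(s,u)Z(u,v)\le nB(t)\,Z(s,v).
\]
\end{lemma}

\begin{lemma}\label{lem:bubble}
\begin{enumerate}
\item[(a)] If $\rho(A(t))\le1$, then $B(t)\le n$. If $\rho(A(t))<1$, then also $B(t)\le(1-\rho(A(t)))^{-2}$.
\item[(b)] If $\gamma\le(1+\theta)\gamma_c$ with $\theta\ge0$, then $B\le n\,4^{\theta m}$.
\item[(c)] In a Manhattan network with $\tbar_e\ge1$ for all $e$ and $\gamma<1/\ln\kappa$, we have $B\le\chi^2$, where $\chi=\sum_{k\ge0}c_ke^{-k/\gamma}<\infty$ depends only on $\gamma$.
\end{enumerate}
\end{lemma}

Part (a) is an analogue, at positive temperature, of the absence of negative cycles in the shortest path problem. Part (c) shows that the bubble can stay bounded well above $\gamma_c$. For large full grids with unit times, $\gamma_c$ tends to $1/\ln4\approx0.72$, whereas $1/\ln\kappa\approx1.03$.

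\subsection{Sampled Bellman--Ford algorithm}

Fix an origin $s$. We work with finite measures on the simple paths that start at $s$, and write $\mu(\varphi)=\sum_p\mu(p)\varphi(p)$. Let $\one_u$ be the indicator of the paths that end at $u$.

In round $k$, the Bellman--Ford algorithm stores one path for each node. Algorithm~\ref{alg:bf} stores $N$ random simple paths instead, together with an estimate $W_k(u)$ of the total weight of the simple paths from $s$ to $u$ with $k$ links.

\begin{algorithm}[!h]
\caption{Sampled Bellman--Ford algorithm}\label{alg:bf}
\begin{algorithmic}[1]
\REQUIRE times $t$, origin $s$, sample size $N$
\STATE $\mu_0\coloneqq$ unit mass on the path that consists of the node $s$ alone
\FOR{$k=1,\dots,n-1$}
  \STATE $\nu_k\coloneqq0$, $\mu_k\coloneqq0$
  \FOR{each $p$ with $\mu_{k-1}(p)>0$ and each link $e$ such that $pe$ is a simple path}
    \STATE $\nu_k(pe)\coloneqq\mu_{k-1}(p)\,a_e$
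  \ENDFOR
  \FOR{each node $u$ with $W_k(u)\coloneqq\nu_k(\one_u)>0$}
    \STATE Draw $N$ paths ending at $u$ independently, with probabilities $\nu_k(p)/W_k(u)$
    \STATE For each draw $p$, add $W_k(u)/N$ to $\mu_k(p)$
  \ENDFOR
\ENDFOR
\RETURN $\mu\coloneqq\mu_0+\dots+\mu_{n-1}$
\end{algorithmic}
\end{algorithm}

A round examines at most $mN$ extensions. Each sampled path is stored as a pointer to its parent, together with a persistent search tree of its nodes. Testing an extension or storing a new path then takes $O(\log n)$ operations, and a draw takes $O(\log(mN))$. Hence one run costs $O(nmN\log(mN))$ operations.

\begin{lemma}\label{lem:conc}
Let $\varphi_1,\dots,\varphi_J$ be functions on the simple paths from $s$ such that $0\le\varphi_j\le\one_{v_j}$ for some nodes $v_j$. Suppose that the list contains $\one_u$ for every $u\in V$. If $\eps,\delta\in(0,1)$ and
\[
N\ge12\,nB(t)\,\eps^{-2}\ln(2J/\delta),
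\]
then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:bf} satisfies
\[
\Bigl|\mu(\varphi_j)-\sum_pa(p)\varphi_j(p)\Bigr|\le\eps Z(s,v_j),\qquad j=1,\dots,J.
\]
\end{lemma}

To load the network, we run the algorithm from every origin. For $w=(s,v)$ we put
\begin{equation}\label{eq:reconstruct}
\hat Z_w=\mu(\one_v),\qquad \hat x_p=d_w\,\mu(p)/\hat Z_w\quad(p\in P_w).
\end{equation}
If $\hat Z_w=0$, we send the demand along any simple path. Thus $\hat x\in X$ always. Let $\hat f^w$ be the link flows that $\hat x$ induces for the pair $w$. The paths sampled from one origin form a tree, so the total flows $\Theta\hat x$ are found by one backward pass per origin.

\begin{theorem}\label{thm:load}
Let $t\ge\tbar$, $\Bbar\ge B(t)$, and $\eps,\delta\in(0,1)$. Take
\[
N=\bigl\lceil108\,n\Bbar\eps^{-2}\ln\bigl(2|O|n(m+1)/\delta\bigr)\bigr\rceil.
\]
Then the estimates~\eqref{eq:reconstruct} and the flows $\Theta\hat x$ are computed in $\Ot(|O|\,n^2m\Bbar/\eps^2)$ operations. With probability at least $1-\delta$,
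\[
|\hat Z_w-Z_w(t)|\le\eps Z_w(t),\qquad|\hat f^w_e-f^w_e(t)|\le\eps d_w\qquad\text{for all }w\in OD,\ e\in E.
\]
Moreover, if a route is drawn with the probabilities $\hat x_p/d_w$, then its unconditional distribution is within total variation distance $\eps+\delta$ of $\pi_w^t$.
\end{theorem}

Together with Lemma~\ref{lem:bubble}, this gives the following bounds.

\begin{corollary}\label{cor:poly}
For any $t\ge\tbar$, the guarantees of Theorem~\ref{thm:load} are achieved
\begin{enumerate}
\item[(a)] in $\Ot(|O|\,n^3m/\eps^2)$ operations on every network with $\gamma\le\gamma_c$, and in a polynomial number of operations if $\gamma\le\bigl(1+O(\frac{\log m}{m})\bigr)\gamma_c$;
\item[(b)] in $\Ot(|O|\,n^3/\eps^2)$ operations on every Manhattan network with all $\tbar_e\ge1$, for any fixed $\gamma<1/\ln\kappa$.
\end{enumerate}
\end{corollary}

The algorithm does not rely on long numbers. Rounding each $a_e$ down to a dyadic rational, within a factor $e^{\eps/n}$, changes each path weight by a factor of at most $e^{\eps}$ and does not increase the bubble. After that, the bit length of the masses grows linearly with $k$. So loading is also polynomial in the bit model whenever the ratios $t_e/\gamma$ are polynomially bounded.

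\subsection{Choice of the sample size}

Outside the cases of Lemma~\ref{lem:bubble}, we need a bound $\Bbar$ for the network at hand. A single run cannot supply it, because too small a sample may underestimate the bubble. Following the self-testing idea of \citet{randall}, we increase the weights slowly and let each stage determine the sample size for the next one.

\begin{theorem}\label{thm:certify}
There is a randomized algorithm that takes any network, any $\gamma>0$, and $\delta\in(0,1)$, and with probability at least $1-\delta$ stops after $\Ot(n^4mB)$ operations and returns a number $\Bbar\in[B,9B]$.
\end{theorem}

Since $B(t)\le B$, the same number serves for all later loadings.

\subsection{Method of similar triangles}

We apply the method of similar triangles \citep{gn} to~\eqref{eq:dual}, with a fixed constant $L$ and with gradients from Theorem~\ref{thm:load}. All its points stay in the set $t\ge\tbar$, where the bound on the bubble holds. The minimization in Algorithm~\ref{alg:mst} is separable. It is explicit in the stable dynamics model and reduces to quartic equations in the Beckmann model.

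\begin{algorithm}[!h]
\caption{Method of similar triangles with sampled loading}\label{alg:mst}
\begin{algorithmic}[1]
\REQUIRE number of iterations $K$, loading accuracy $\eps'$
\STATE $z^0=t^0\coloneqq\tbar$, $S_0\coloneqq0$
\FOR{$k=1,\dots,K$}
  \STATE $\alpha_k\coloneqq k/(2L)$, \ $S_k\coloneqq S_{k-1}+\alpha_k$, \ $y^k\coloneqq(\alpha_kz^{k-1}+S_{k-1}t^{k-1})/S_k$
  \STATE $f^k\coloneqq$ link flows from Theorem~\ref{thm:load} for the times $y^k$ and the accuracy $\eps'$
  \STATE $z^k\coloneqq\argmin_{t\ge\tbar}\ \alpha_k\bigl(h(t)-\langle f^k,t\rangle\bigr)+\frac12\norm{t-z^{k-1}}_2^2$
  \STATE $t^k\coloneqq(\alpha_kz^k+S_{k-1}t^{k-1})/S_k$
\ENDFOR
\RETURN $t^K$
\end{algorithmic}
\end{algorithm}

The next lemma is a standard estimate for accelerated methods with inexact gradients; compare \citet{schmidt}.

\begin{lemma}\label{lem:mst}
Let $t^*$ solve~\eqref{eq:dual} and $R\ge\norm{t^*-\tbar}_2$. If $\norm{f^k-f(y^k)}_2\le R/(2S_K)$ for all $k\le K$, then
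\[
Q(t^K)-Q(t^*)\le\frac{8LR^2}{K^2}.
\]
\end{lemma}

\begin{theorem}\label{thm:eq}
Consider either model, and suppose that it has a stochastic equilibrium $(f^*,t^*)$. Let numbers $R\ge\max\{\gamma,\norm{t^*-\tbar}_2\}$, $\Bbar\ge B$, and $\eps,\delta\in(0,1)$ be given. Run Algorithm~\ref{alg:mst} with
\[
K=\Bigl\lceil\frac{4R\sqrt n}{\gamma\eps}\Bigr\rceil,\qquad\eps'=\frac{\gamma\eps^2}{16R\sqrt m},
\]
and obtain $\hat x\in X$ by one more loading at $t^K$ with the accuracy $\eps/2$. Allow each loading the failure probability $\delta/(K+1)$. Then, with probability at least $1-\delta$,
\[
Q(t^K)-Q(t^*)\le\frac{\gamma d\eps^2}{2},\qquad\norm{\Theta\hat x-f^*}_\infty\le\eps d.
\]
The total number of operations is $\Ot\bigl(|O|\,n^{5/2}m^2\Bbar\,(R/\gamma)^3\eps^{-5}\bigr)$.
\end{theorem}

\paragraph{Bounds on $R$ and admissible flows.}
In the Beckmann model $f_e^*\le d$, so $0\le t^*_e-\tbar_e\le\tau_e(d)-\tbar_e$.

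In the stable dynamics model suppose, as in \citet{kg}, that flows $g\in\Theta X$ with $g\le(1-\xi)\fbar$ are known for some $\xi>0$. Then
\[
Q(t)\ge-\langle g,\tbar\rangle+\xi\langle\fbar,t-\tbar\rangle,\qquad Q(\tbar)\le\gamma dm.
\]
Hence an equilibrium exists, and $\norm{t^*-\tbar}_2\le(\langle g,\tbar\rangle+\gamma dm)/(\xi\min_e\fbar_e)$. The flows $\Theta\hat x$ may exceed the capacities by $\eps d$. Mixing them with $g$, as in that paper, makes them admissible and changes each link flow by at most $\eps d^2/(\xi\min_e\fbar_e)$.

\section{Lower bounds}\label{sec:lower}

Neither of the two temperature ranges in Corollary~\ref{cor:poly} can be substantially extended.

\begin{theorem}\label{thm:hard}
Consider networks with one origin-destination pair $w$, demand $1$, and all free flow times equal to $1$, from one of the following classes:
\begin{enumerate}
\item[(a)] planar networks with a rational $\gamma\le(1+m^{\eta-1})\gamma_c$, where $\eta\in(0,1)$ is fixed;
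\item[(b)] two-way Manhattan networks with a fixed $\gamma>1/\ln\kappa$.
\end{enumerate}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, on neither class can a randomized algorithm solve any of the following problems with probability $2/3$ in time polynomial in the input size and $1/\eps$:
\begin{enumerate}
\item[(i)] find all flows $f_e(\tbar)$ up to an additive error $\eps$;
\item[(ii)] find $Z_w(\tbar)$ up to a relative error $\eps$;
\item[(iii)] find all equilibrium flows $f_e^*$ up to an additive error $\eps$, in either model, even if $\norm{t^*-\tbar}_2\le\gamma$.
\end{enumerate}
\end{theorem}

The reduction amplifies the weight of long paths, as in \citet{jvv}. What has to be shown is that an arbitrarily small excess over the threshold is enough for this amplification. For general networks, the transition thus happens at a relative excess between $(\log m)/m$ and $m^{\eta-1}$.

\section{Conclusion}\label{sec:conclusion}

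We showed that logit assignment over all simple paths can be approximated in randomized polynomial time for all temperatures up to $\gamma_c$, and that it becomes NP-hard just above $\gamma_c$. On Manhattan networks with unit times, the threshold is the critical point of the self-avoiding walk. Both thresholds are worst-case statements. A particular network remains tractable as long as its bubble is polynomially bounded.

Lemmas~\ref{lem:cut}, \ref{lem:bubble}(a), and~\ref{lem:conc} hold for arbitrary positive weights. For example, they give a fully polynomial randomized approximation scheme for the probability that a finite Markov chain reaches a given state without visiting any state twice.

We do not settle the case $\gamma=1/\ln\kappa$ on Manhattan networks, and we give no deterministic algorithm. The polynomials in our bounds have high degree, especially in Theorem~\ref{thm:eq}, and we have not tested the methods numerically.

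\begin{thebibliography}{99}\small
\bibitem[Akamatsu(1996)]{akamatsu} T. Akamatsu. Cyclic flows, Markov process and stochastic traffic assignment. \emph{Transportation Research B}, 30(5):369--386, 1996.
\bibitem[Aldous and Vazirani(1994)]{aldous} D. Aldous and U. Vazirani. ``Go with the winners'' algorithms. In \emph{Proc. 35th FOCS}, 492--501, 1994.
\bibitem[Arenas et~al.(2021)]{arenas} M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. \#NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. \emph{Journal of the ACM}, 68(6), 2021.
\bibitem[Baillon and Cominetti(2008)]{baillon} J.-B. Baillon and R. Cominetti. Markovian traffic equilibrium. \emph{Mathematical Programming}, 111:33--56, 2008.
\bibitem[Baimurzina et~al.(2019)]{baimurzina} D. R. Baimurzina, A. V. Gasnikov, E. V. Gasnikova, P. E. Dvurechensky, E. I. Ershov, M. B. Kubentaeva, and A. A. Lagunovskaya. Universal method of searching for equilibria and stochastic equilibria in transportation networks. \emph{Computational Mathematics and Mathematical Physics}, 59(1):19--33, 2019.
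\bibitem[Beckmann et~al.(1956)]{beckmann} M. Beckmann, C. B. McGuire, and C. B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.
\bibitem[Bell(1995)]{bell} M. G. H. Bell. Alternatives to Dial's logit assignment algorithm. \emph{Transportation Research B}, 29(4):287--295, 1995.
\bibitem[Boyles et~al.(2025)]{boyles} S. D. Boyles, N. E. Lownes, and A. Unnikrishnan. \emph{Transportation Network Analysis, Volume I: Static and Dynamic Traffic Assignment}. arXiv:2502.05182, 2025.
\bibitem[Del Moral(2004)]{delmoral} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem[Dial(1971)]{dial} R. B. Dial. A probabilistic multipath traffic assignment model which obviates path enumeration. \emph{Transportation Research}, 5(2):83--111, 1971.
\bibitem[Fisk(1980)]{fisk} C. Fisk. Some developments in equilibrium traffic assignment. \emph{Transportation Research B}, 14(3):243--255, 1980.
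\bibitem[Fl\"otter\"od and Bierlaire(2013)]{flotterod} G. Fl\"otter\"od and M. Bierlaire. Metropolis--Hastings sampling of paths. \emph{Transportation Research B}, 48:53--66, 2013.
\bibitem[Fortune et~al.(1980)]{fhw} S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. \emph{Theoretical Computer Science}, 10(2):111--121, 1980.
\bibitem[Freedman(1975)]{freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1):100--118, 1975.
\bibitem[Gasnikov and Nesterov(2018)]{gn} A. V. Gasnikov and Yu. E. Nesterov. Universal method for stochastic composite optimization problems. \emph{Computational Mathematics and Mathematical Physics}, 58(1):48--64, 2018.
\bibitem[Grassberger(1997)]{grassberger} P. Grassberger. Pruned-enriched Rosenbluth method: simulations of $\theta$ polymers of chain length up to 1\,000\,000. \emph{Physical Review E}, 56(3):3682--3693, 1997.
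\bibitem[Hammersley and Welsh(1962)]{hw} J. M. Hammersley and D. J. A. Welsh. Further results on the rate of convergence to the connective constant of the hypercubical lattice. \emph{Quarterly Journal of Mathematics}, 13(1):108--110, 1962.
\bibitem[Itai et~al.(1982)]{ips} A. Itai, C. H. Papadimitriou, and J. L. Szwarcfiter. Hamilton paths in grid graphs. \emph{SIAM Journal on Computing}, 11(4):676--686, 1982.
\bibitem[Jerrum et~al.(1986)]{jvv} M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science}, 43:169--188, 1986.
\bibitem[Kubentayeva and Gasnikov(2020)]{kg} M. Kubentayeva and A. Gasnikov. Finding equilibria in the traffic assignment problem with primal-dual gradient methods for stable dynamics model and Beckmann model. arXiv:2008.02418, 2020.
\bibitem[Li\'skiewicz et~al.(2003)]{lot} M. Li\'skiewicz, M. Ogihara, and S. Toda. The complexity of counting self-avoiding walks in subgraphs of two-dimensional grids and hypercubes. \emph{Theoretical Computer Science}, 304:129--156, 2003.
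\bibitem[Madras and Slade(1993)]{madras} N. Madras and G. Slade. \emph{The Self-Avoiding Walk}. Birkh\"auser, 1993.
\bibitem[Nesterov and de~Palma(2003)]{ndp} Yu. Nesterov and A. de Palma. Stationary dynamic solutions in congested transportation networks: summary and perspectives. \emph{Networks and Spatial Economics}, 3(3):371--395, 2003.
\bibitem[Randall and Sinclair(2000)]{randall} D. Randall and A. Sinclair. Self-testing algorithms for self-avoiding walks. \emph{Journal of Mathematical Physics}, 41(3):1570--1584, 2000.
\bibitem[Roberts and Kroese(2007)]{roberts} B. Roberts and D. P. Kroese. Estimating the number of $s$-$t$ paths in a graph. \emph{Journal of Graph Algorithms and Applications}, 11(1):195--214, 2007.
\bibitem[Schmidt et~al.(2011)]{schmidt} M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In \emph{Advances in Neural Information Processing Systems 24}, 2011.
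\bibitem[Valiant(1979)]{valiant} L. G. Valiant. The complexity of enumeration and reliability problems. \emph{SIAM Journal on Computing}, 8(3):410--421, 1979.
\end{thebibliography}

\section{Appendix}

\subsection{Proofs for the bubble}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cut}}]
Take a node $u$, a simple path $p$ from $s$ to $u$, and a simple path $q$ from $u$ to $v$. Let $y$ be the first node of $p$ that lies on $q$; it exists because $u$ lies on both. Write $p=p_1p_2$ and $q=q_1q_2$, cutting both paths at $y$.

The path $r=p_1q_2$ from $s$ to $v$ is simple, since no node of $p_1$ other than $y$ lies on $q$. The paths $p_2$ from $y$ to $u$ and $q_1$ from $u$ to $y$ are also simple. The tuple $(r,y,u,p_2,q_1)$ determines $p$ and $q$, and $a(p)a(q)=a(r)a(p_2)a(q_1)$. Therefore
\[
\sum_uZ(s,u)Z(u,v)\le\sum_ra(r)\sum_{y\in r}\sum_uZ(y,u)Z(u,y)\le nB(t)Z(s,v).\qedhere
\]
\end{proof}

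\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bubble}}]
(a) Write $A=A(t)$ and $\rho=\rho(A)$. A diagonal entry of a non-negative matrix is at most its spectral radius, so $(A^k)_{yy}\le\rho^k$.

Let $u\ne y$. Consider the closed walks $p_1q_1\cdots p_jq_j$, where each $p_i$ is a simple path from $y$ to $u$ and each $q_i$ is a simple path from $u$ to $y$. Such a walk determines its pieces: $p_i$ ends at the next visit to $u$, and $q_i$ ends at the next visit to $y$. It has at most $2jn$ links. If $\rho\le1$, then
\[
\bigl(Z(y,u)Z(u,y)\bigr)^j\le\sum_{k=1}^{2jn}(A^k)_{yy}\le2jn\qquad\text{for all }j\ge1.
\]
Hence
\begin{equation}\label{eq:pair}
Z(y,u)Z(u,y)\le1.
\end{equation}
This also holds for $u=y$, so $B(t)\le n$.

If $\rho<1$, then $Z(y,u)\le((I-A)^{-1})_{yu}$, and
\[
\sum_uZ(y,u)Z(u,y)\le\bigl((I-A)^{-2}\bigr)_{yy}=\sum_{k\ge0}(k+1)(A^k)_{yy}\le(1-\rho)^{-2}.
\]

(b) Let $a'$ be the weights for the times $\tbar$ at the temperature $\gamma/(1+\theta)\le\gamma_c$. They satisfy~\eqref{eq:pair}, and $a(p)=a'(p)^{1/(1+\theta)}$. There are at most $4^m$ pairs $(p,q)$ of simple paths from $y$ to $u$ and back. By H\"older's inequality,
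\[
\sum_{p,q}a(p)a(q)\le(4^m)^{\theta/(1+\theta)}\Bigl(\sum_{p,q}a'(p)a'(q)\Bigr)^{1/(1+\theta)}\le4^{\theta m}.
\]
It remains to sum over $u$.

(c) The series $\chi$ converges because $\kappa e^{-1/\gamma}<1$. Every simple path of the network is a self-avoiding walk in $\Z^2$, so $\sum_uZ(y,u)\le\chi$ for every $y$. In particular $Z(u,y)\le\chi$, and thus $B\le\chi^2$.
\end{proof}

\subsection{Proofs for the sampled Bellman--Ford algorithm}

We use the inequality of \citet{freedman} in the following form. Let $\zeta_1,\zeta_2,\dots$ be a finite martingale difference sequence with $|\zeta_i|\le c$, whose conditional variances sum to at most $\sigma^2$ almost surely. Then for $\lambda>0$
\begin{equation}\label{eq:freedman}
\Pr\Bigl[\max_j\Bigl|\sum_{i\le j}\zeta_i\Bigr|\ge\lambda\Bigr]\le2\exp\Bigl(-\frac{\lambda^2}{2(\sigma^2+c\lambda)}\Bigr).
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:conc}}]
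Take a function $\varphi$ from the list, with $0\le\varphi\le\one_v$, and write $Z=Z(s,v)$. If $Z=0$, then $\varphi=0$ and there is nothing to prove. So let $Z>0$.

\emph{A martingale.} For a simple path $p$ from $s$, put
\[
F_\varphi(p)=\sum_{q:\ pq\text{ simple}}a(q)\varphi(pq),
\]
where the empty continuation $q$ is included. If $p$ ends at $u$, then
\begin{equation}\label{eq:F}
0\le F_\varphi(p)\le F_{\one_v}(p)\le Z(u,v),\qquad
F_\varphi(p)=\varphi(p)+\sum_{e:\ pe\text{ simple}}a_eF_\varphi(pe).
\end{equation}
Define
\[
M_k(\varphi)=\sum_{j<k}\mu_j(\varphi)+\mu_k(F_\varphi).
\]
Then $M_0(\varphi)=\sum_pa(p)\varphi(p)$. Also $M_{n-1}(\varphi)=\mu(\varphi)$, since a simple path with $n-1$ links cannot be extended. The recursion in~\eqref{eq:F} gives $\mu_{k-1}(F_\varphi)=\mu_{k-1}(\varphi)+\nu_k(F_\varphi)$, that is,
\begin{equation}\label{eq:M}
M_{k-1}(\varphi)=\sum_{j<k}\mu_j(\varphi)+\nu_k(F_\varphi).
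\end{equation}
Hence $M_k(\varphi)-M_{k-1}(\varphi)=\mu_k(F_\varphi)-\nu_k(F_\varphi)$. This difference is a sum over the draws of round $k$, in which a draw $p$ at a node $u$ contributes
\[
\zeta=\frac{W_k(u)}{N}\Bigl(F_\varphi(p)-\frac{\nu_k(F_\varphi\one_u)}{W_k(u)}\Bigr).
\]
Given all earlier draws, $\zeta$ has mean zero. By~\eqref{eq:F},
\begin{equation}\label{eq:zeta}
|\zeta|\le\frac{W_k(u)Z(u,v)}{N},\qquad
\mathbb E[\zeta^2\mid\text{earlier draws}]\le\frac{W_k(u)Z(u,v)}{N^2}\,\nu_k(F_\varphi\one_u).
\end{equation}

\emph{Regular rounds.} Call round $k$ regular if $M_j(\one_u)\le2Z(s,u)$ for all nodes $u$ and all $j<k$. Round~1 is regular, and the regular rounds form an initial segment. Whether a round is regular is decided before its first draw.

Let round $k$ be regular. We have $\mu_j(\one_u)=W_j(u)$ for $j\ge1$, and $F_{\one_u}\ge\one_u$. So~\eqref{eq:M}, applied to $\one_u$ and to $\one_v$, yields
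\begin{equation}\label{eq:regular}
\sum_{j=1}^kW_j(u)\le M_{k-1}(\one_u)\le2Z(s,u),\qquad
\nu_k(F_\varphi)\le M_{k-1}(\one_v)\le2Z.
\end{equation}
The first of these bounds, taken at the last regular round, and Lemma~\ref{lem:cut} give
\begin{equation}\label{eq:budget}
\sum_{k\text{ regular}}\ \sum_uW_k(u)Z(u,v)\le2\sum_uZ(s,u)Z(u,v)\le2nB(t)Z.
\end{equation}

\emph{Concentration.} Replace $\zeta$ by zero in all rounds that are not regular. The result is still a martingale difference sequence. By~\eqref{eq:zeta} and~\eqref{eq:budget}, its terms are bounded by $c=2nB(t)Z/N$. There are $N$ draws at each node in each round, so by \eqref{eq:zeta}--\eqref{eq:budget} its conditional variances sum to at most
\[
\frac1N\sum_{k\text{ regular}}\sum_uW_k(u)Z(u,v)\cdot2Z\le\frac{4nB(t)Z^2}{N}=\sigma^2.
\]
By~\eqref{eq:freedman} with $\lambda=\eps Z$, the probability that $|M_k(\varphi)-M_0(\varphi)|\ge\eps Z$ for some regular round $k$ is at most
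\[
2\exp\Bigl(-\frac{\eps^2N}{2nB(t)(4+2\eps)}\Bigr)\le2\exp\Bigl(-\frac{\eps^2N}{12nB(t)}\Bigr)\le\frac\delta J.
\]

With probability at least $1-\delta$, this happens for none of the $J$ functions. The list contains every $\one_u$, and $M_0(\one_u)=Z(s,u)$. So on this event $M_k(\one_u)\le2Z(s,u)$ for all $u$ after each regular round $k$, and the next round is regular too. By induction all rounds are regular, and the bound for $k=n-1$ is the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:load}}]
For each origin $s$, apply Lemma~\ref{lem:conc} with the accuracy $\eps/3$ and the failure probability $\delta/|O|$ to the $n(m+1)$ functions $\one_v(p)$ and $\one_v(p)\one\{e\in p\}$. The bound on $\hat Z_w$ follows at once.

Let $w=(s,v)$, let $\varphi$ be the indicator of a subset of $P_w$ that is in the list, and let $\beta\in[0,1]$ be the probability of this subset under $\pi_w^t$. Then
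\[
\Bigl|\frac{\mu(\varphi)}{\mu(\one_v)}-\beta\Bigr|
\le\frac{|\mu(\varphi)-\beta Z_w|+\beta|Z_w-\mu(\one_v)|}{\mu(\one_v)}
\le\frac{2\eps/3}{1-\eps/3}\le\eps.
\]
This proves the bound on the flows.

For the last claim, fix any set $S\subseteq P_w$ and use the list that consists of its indicator and all $\one_u$. By the same computation, $\sum_{p\in S}\hat x_p/d_w$ differs from $\pi_w^t(S)$ by at most $\eps$ with probability at least $1-\delta$. Hence its expectation differs from $\pi_w^t(S)$ by at most $\eps+\delta$. The operation count is that of $|O|$ runs of Algorithm~\ref{alg:bf}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:certify}}]
Choose $1/(2m)=\theta_0<\theta_1<\dots<\theta_T=1$ with $\theta_{j+1}\le(1+1/n)\theta_j$ and $T=O(n\log(2m))$. At stage $j$ use the weights $\theta_je^{-\tbar_e/\gamma}$, which correspond to the times $\tbar_e+\gamma\ln(1/\theta_j)$. Let $B_j$ be their bubble.

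A round trip has fewer than $2n$ links, so $B_j\le B_{j+1}\le e^2B_j$. Also $B_T=B$. At stage~0 all row sums of the weight matrix are at most $1/2$, so $B_0\le4$ by Lemma~\ref{lem:bubble}(a).

At stage $j$ we hold a number $U_j$, starting from $U_0=4$. Run Algorithm~\ref{alg:bf} from every node, with the sample size given by Lemma~\ref{lem:conc} for the bubble bound $U_j$, the accuracy $1/2$, and the failure probability $\delta/(n(T+1))$. Substitute the resulting estimates of $Z(y,u)$ into the definition of the bubble, call the result $\hat B_j$, and put $U_{j+1}=4e^2\hat B_j$.

If $U_j\ge B_j$ and no run fails, then $B_j/4\le\hat B_j\le9B_j/4$, and hence $B_{j+1}\le U_{j+1}\le9e^2B$. By induction, with probability at least $1-\delta$ this holds at all stages, and $\Bbar=4\hat B_T$ lies in $[B,9B]$. On this event each of the $n(T+1)$ runs takes $\Ot(n^2mB)$ operations.
\end{proof}

\subsection{Proofs for the method of similar triangles}

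\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mst}}]
We have $S_k=k(k+1)/(4L)\ge L\alpha_k^2$ and $t^k-y^k=\frac{\alpha_k}{S_k}(z^k-z^{k-1})$. The smoothness of $\Phi$ and the convexity of $\Phi$ and $h$ give
\[
S_kQ(t^k)\le S_{k-1}Q(t^{k-1})+\alpha_k\bigl[\Phi(y^k)-\langle f(y^k),z^k-y^k\rangle+h(z^k)\bigr]+\tfrac12\norm{z^k-z^{k-1}}_2^2.
\]
The point $z^k$ minimizes a 1-strongly convex function, so
\[
\alpha_k\bigl[h(z^k)-\langle f^k,z^k\rangle\bigr]+\tfrac12\norm{z^k-z^{k-1}}_2^2
\le\alpha_k\bigl[h(t^*)-\langle f^k,t^*\rangle\bigr]+\tfrac12r_{k-1}^2-\tfrac12r_k^2,
\]
where $r_k=\norm{z^k-t^*}_2$. Combine these inequalities with $\Phi(y^k)-\langle f(y^k),t^*-y^k\rangle\le\Phi(t^*)$. Writing $\Delta_k=Q(t^k)-Q(t^*)\ge0$, we obtain
\[
S_k\Delta_k+\tfrac12r_k^2\le S_{k-1}\Delta_{k-1}+\tfrac12r_{k-1}^2+\alpha_k\langle f^k-f(y^k),z^k-t^*\rangle.
\]
Let $r=\max_{k\le K}r_k$. Summation gives $S_k\Delta_k+\frac12r_k^2\le\frac12R^2+\frac12Rr$ for all $k\le K$. Thus $r^2\le R^2+Rr$, so $r\le2R$. It follows that $\Delta_K\le2R^2/S_K\le8LR^2/K^2$.
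\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:eq}}]
All loadings are made at times $t\ge\tbar$, where $B(t)\le\Bbar$, and each uses fresh random numbers. So all of them succeed with probability at least $1-\delta$. Assume that they do.

Since $4R\sqrt n/(\gamma\eps)\ge4$, we have $K(K+1)\le32R^2n/(\gamma\eps)^2$. Therefore
\[
\norm{f^k-f(y^k)}_2\le\sqrt m\,\eps'd=\frac{\gamma d\eps^2}{16R}\le\frac{2LR}{K(K+1)}=\frac{R}{2S_K}.
\]
Lemma~\ref{lem:mst} now gives $Q(t^K)-Q(t^*)\le\gamma d\eps^2/2$.

The optimality of $t^*$ implies $h(t)-h(t^*)\ge\langle f^*,t-t^*\rangle$ for all $t\ge\tbar$. Hence
\[
Q(t)-Q(t^*)\ge\Phi(t)-\Phi(t^*)+\langle f^*,t-t^*\rangle=\gamma\sum_wd_w\KL\bigl(\pi_w^{t^*}\,\big\|\,\pi_w^t\bigr),
\]
where the equality follows by substituting the definition of $\pi_w^t$. By the Pinsker and Cauchy--Schwarz inequalities, for every link $e$
\[
|f_e(t^K)-f_e^*|\le\sum_wd_w\sqrt{\tfrac12\KL\bigl(\pi_w^{t^*}\|\pi_w^{t^K}\bigr)}\le\sqrt{\frac{d\,\bigl(Q(t^K)-Q(t^*)\bigr)}{2\gamma}}\le\frac{\eps d}2.
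\]
The last loading adds an error of at most $\eps d/2$. The total cost is that of $K+1$ loadings, each taking $\Ot(|O|n^2m\Bbar/\eps'^2)$ operations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

It is NP-complete to decide whether a finite induced subgraph of $\Z^2$ has a Hamiltonian path between two given nodes $s$ and $v$ \citep{ips}. Take a connected instance $G_0$ with $n_0$ nodes. Regard each of its edges as two opposite links, and let $m_0$ be the number of these links. Put $\omega_0=4n_0\,2^{m_0}$.

In both classes we replace the edges of $G_0$ by identical gadgets that meet each other only in nodes of $G_0$. The simple paths that cross a gadget in a given direction will have a total weight $\omega\ge\omega_0$, the same for all gadgets and both directions. A simple path from $s$ to $v$ that enters a gadget must leave it at the other end. So the logit distribution induces a distribution on the simple paths $p$ from $s$ to $v$ in $G_0$, with probabilities proportional to $\omega^{|p|}$.

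Let $\bar\ell$ be the expectation of the length $|p|$. If there is no Hamiltonian path, then $\bar\ell\le n_0-2$. If there is one, then the shorter paths have a total probability of at most $2^{m_0}/\omega\le1/(4n_0)$, so $\bar\ell\ge n_0-5/4$. In both constructions $\bar\ell$ is a sum of at most $2m_0$ link flows. Hence solving problem~(i) with $\eps=1/(8m_0)$ decides the instance.

\paragraph{Class (a).}
Replace each link of $G_0$ by a directed chain of $k$ stages, where a stage consists of two parallel links. The new network is planar and has $m=2km_0$ links. The number $\bar\ell$ is the sum of the flows on the first stages of all chains.

Put $\theta=m^{\eta-1}\le1$. Since $\theta k=m^\eta/(2m_0)$, we can choose $k$ polynomial in $m_0$ such that $e^{\theta k/8}\ge\omega_0$. Choose a rational $\gamma$ with
\[
\ln2-\theta/4\le1/\gamma\le\ln2-\theta/8.
\]
A stage has the weight $2e^{-1/\gamma}\ge e^{\theta/8}$, so $\omega\ge\omega_0$.

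At the temperature $\gamma/(1+\theta)$, a stage has the weight
\[
b=2e^{-1/\gamma}e^{-\theta/\gamma}\le e^{\theta/4-0.44\theta}\le e^{-\theta/8},
\]
so $b^k\le1/4$. Define a positive vector $z$ that equals $1$ at the nodes of $G_0$ and $b^j$ at an inner node of a chain with $j$ stages ahead of it. At most four chains leave each node of $G_0$, so $Az\le z$ at this temperature. Hence $\rho(A)\le1$, which means that $\gamma\le(1+\theta)\gamma_c$.

\paragraph{Class (b).}
Put $x=e^{-1/\gamma}$, so that $x\kappa>1$. A bridge is a self-avoiding walk in $\Z^2$ whose first coordinate is strictly smallest at its start and largest, not necessarily strictly, at its end. A concatenation of bridges is a bridge. The number $b_\ell$ of bridges with $\ell$ steps from the origin satisfies $b_\ell^{1/\ell}\to\kappa$ \citep{hw,madras}. So we can fix $\ell$, depending only on $\gamma$, such that
\[
b_\ell\,x^\ell\ge2(2\ell+1)^2.
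\]

At least $b_\ell/(2\ell+1)^2$ of these bridges end at the same point $(i,j)$, where $i\ge1$. Their total weight is at least $2$. Their reflections in the horizontal axis end at $(i,-j)$. Concatenate $2k$ bridges, taken alternately from the two families. This gives distinct self-avoiding walks from $(0,0)$ to $(2ik,0)$, of total weight at least $4^k$. Each piece has $\ell$ steps and one end on the horizontal axis, so all these walks lie in the rectangle $[0,2ik]\times[-\ell,\ell]$.

The gadget is this rectangle of the lattice, with a straight stub of $\ell+1$ edges attached outwards at $(0,0)$ and another at $(2ik,0)$. All its edges are two-way. Its weight satisfies $\omega\ge x^{2\ell+2}4^k$, which is at least $\omega_0$ for some $k=O(m_0)$.

Scale $G_0$ by the factor $2ik+2\ell+2$ and place a copy of the gadget along every edge. The stubs are longer than $\ell$, so the copies meet only in nodes of $G_0$. The result is a two-way Manhattan network of polynomial size. The number $\bar\ell$ is the sum, over all gadgets, of the flows in both directions on one stub edge.

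\paragraph{Problem (ii).}
Delete one link in class (a), or a pair of opposite links in class (b). The network stays in its class: in (a), the deletion decreases $m$ and does not decrease $\gamma_c$. The total flow on the deleted links equals $1-Z'_w/Z_w$, where $Z'_w$ refers to the smaller network. The case $Z'_w=0$ is detected by a graph search. After the usual amplification by medians, an algorithm for~(ii) therefore gives all the terms of $\bar\ell$ to the required accuracy.

\paragraph{Problem (iii).}
Give every link the same capacity $C\ge2$. No link flow exceeds $1$. In the stable dynamics model this implies $t^*=\tbar$ and $f^*=f(\tbar)$.

In the Beckmann model it implies $1\le t_e^*\le1+C^{-4}$. The weight of each simple path then changes by a factor of at most $\exp(m/(\gamma C^4))$. In both constructions $\gamma$ is bounded below by a positive constant. So a polynomially large $C$ ensures $\norm{t^*-\tbar}_2\le\gamma$ and $\norm{f^*-f(\tbar)}_\infty\le1/(16m_0)$. Solving~(iii) with $\eps=1/(16m_0)$ then solves~(i) with $\eps=1/(8m_0)$. \qed

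\end{document}
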